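# ON THE CONVERSE OF THE S-LEMMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set $\mathcal T$ admits an *exact semidefinite formulation* if the cone of quadratic functions that are nonnegative on $\mathcal T$ is a linear image of the feasible region of a semidefinite program, of any size. By the S-lemma, every ellipsoid has this property. We prove two converse theorems. First, let $n\ge 34$, and let $\mathcal T=\{x\in\mathbb R^n: g(x)\ge 0\}$ be nonempty and compact, where the polynomial $g$ defines a nonsingular complex projective hypersurface. Then $\mathcal T$ admits an exact semidefinite formulation if and only if it is an ellipsoid. Second, consider a smooth irreducible real projective variety of dimension at least 59 that has a real point. Its real locus admits such a formulation if and only if the variety is a linear space, a quadric, or a scroll over a curve. Neither dimension bound depends on the degree. Sufficiency for scrolls follows from a uniform degree bound for sums of squares of matrices on compact smooth real curves. As a byproduct, for $n\ge 32$ and $1<p<\infty$, the $\ell_p$ ball in $\mathbb R^n$ admits an exact semidefinite formulation only if $p=2$.

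**Key words.** S-lemma, quadratic optimization, spectrahedral shadows, sums of squares, covering ellipsoids

**AMS subject classifications.** 90C22, 90C20, 14P10

## 1. Introduction

Given a set $\mathcal T\subseteq\mathbb R^n$, let $\mathcal P(\mathcal T)$ denote the cone of polynomials of degree at most two that are nonnegative on $\mathcal T$. For every quadratic function $f$,
$$\sup_{x\in\mathcal T}f(x)=\inf\{\gamma:\ \gamma-f\in\mathcal P(\mathcal T)\}.$$
We say that $\mathcal T$ *admits an exact semidefinite formulation* if $\mathcal P(\mathcal T)$ is a *spectrahedral shadow*, i.e., a linear image of an affine section of a cone of positive semidefinite matrices. A single system of linear matrix inequalities then serves for all quadratic objectives. We impose no bound on its size or on the number of auxiliary variables. In this paper, we ask which sets admit such a formulation.

The basic example is an ellipsoid, for which the formulation is the S-lemma [18]. Yıldırım [25] used it to extend a first-order algorithm for minimum volume covering ellipsoids from points to ellipsoids. He observed that the same algorithm handles any input set over which linear and quadratic functions can be optimized efficiently, and that the quadratic subroutine is the bottleneck [25, section 6]. His further examples, which rely on Sturm and Zhang [24], are all bounded by quadrics and hyperplanes. Such sets continue to be studied [5, 6]. For linear objectives the degree of the boundary is no obstacle: Helton and Nie [16] proved that convex bodies with a nonsingular, positively curved algebraic boundary are spectrahedral shadows. One may therefore hope for an S-lemma, possibly with many auxiliary variables, for smooth bodies of higher degree.

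Two lines of research bear on this question. Blekherman, Smith, and Velasco [3] considered irreducible nondegenerate projective varieties with dense real points. They proved that every nonnegative quadratic form on such a variety is a sum of squares of linear forms precisely when the variety has minimal degree. This decides when one particular relaxation is exact. Scheiderer [21] found the first method that rules out all semidefinite formulations, and applied it to Veronese embeddings. Further negative results concern Grassmannians [1], separable states [11], and the nonnegative orthant [4]. On the positive side, Scheiderer [20] proved that closed convex hulls of curves are spectrahedral shadows. We are not aware of an earlier classification that allows arbitrary formulations.

We obtain such a classification for smooth varieties of large dimension. A smooth irreducible real projective variety of dimension at least 59 with a real point admits an exact semidefinite formulation if and only if it is a linear space, a quadric, or a scroll over a curve (see Theorem 6.3). In this range, auxiliary variables therefore add to the list of [3] only isomorphic projections and scrolls over curves of positive genus.

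For solid bodies, we prove that ellipsoids are the only nonempty compact sets $\{g\ge0\}$ with a nonsingular homogenization of $g$ that admit such a formulation, provided that $n\ge34$ (see Theorem 4.2). For an arbitrary closed convex set with an exact formulation, every boundary hypersurface of degree at least three has a complex singular locus of codimension at most 34 (see Theorem 4.3).

Our negative results use Scheiderer's principle that a semidefinite formulation forces limits of rescaled nonnegative functions to be sums of squares. The difficulty is that a smooth hypersurface looks like a quadric under magnification, and quadrics satisfy the S-lemma. However, the equation of the osculating quadric is itself a quadratic function. After division by the cube of the scale, it converges on the hypersurface to a cubic form. We show that nonsingularity forces this cubic to contain a multiple of every cubic in four variables as a restriction. This allows us to reproduce a fixed positive quartic that is not a sum of squares.

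Section 2 contains the sum of squares criterion and three test polynomials. Section 3 studies cubic Taylor terms, and section 4 treats sets bounded by a hypersurface. Section 5 gives the formulation for scrolls. We complete the classification in section 6 and list open problems in section 7.

### 1.1. Notation

We regard $\mathbb R^n$ as the chart $z_0=1$ of $\mathbb{RP}^n$ and identify quadratic functions with quadratic forms on $\mathbb R^{n+1}$. The cone $\mathcal P(\mathcal T)$ is thus defined for $\mathcal T\subseteq\mathbb{RP}^n$. It does not change under projective closure, so we always take $\mathcal T$ to be closed in $\mathbb{RP}^n$. We also identify affine subspaces with their projective closures. In particular, positivity on a set includes positivity at its points at infinity.

A *patch* is a nonempty semialgebraic real-analytic submanifold of $\mathbb R^n$. Its tangent space at $\xi$, regarded as a linear space, is $\mathcal H_\xi$. The homogeneous Taylor terms of a function $g$ at the point under discussion are $g_1,g_2,g_3,\dots$. The homogenization of a polynomial $g$ is $\hat g$.

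The *Birch rank* of a form is the codimension of the set of complex zeros of its gradient. A form is *nonsingular* if this set is $\{0\}$. By Bertini's theorem, a form of Birch rank at least $k$ is nonsingular on a general subspace of dimension $k$. Here "general" means outside a proper algebraic subset. Every nonempty open set of real subspaces therefore contains general ones.

We write $Y\bullet Z:=\operatorname{trace}(YZ)$. The Euclidean or Frobenius norm is $\|\cdot\|$, and $e^i$ is the $i$th unit vector.

## 2. Preliminaries

### 2.1. Semidefinite formulations and sums of squares

The results of this subsection are a version of the criterion of Scheiderer [21]. We follow the approach through cone factorizations in [14, 11] and include the short proofs.

We call $\mathcal T$ *finitely certified* if there is a finite-dimensional space $\mathcal U$ of semialgebraic functions on $\mathbb R^{n+1}$ with the following property: every quadratic form that is positive on $\mathcal T$ agrees, on the cone over $\mathcal T$, with a sum of squares of elements of $\mathcal U$.

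**Lemma 2.1.** *A set that admits an exact semidefinite formulation is finitely certified. If $\mathcal T$ is finitely certified, then so is its intersection with any projective subspace, with the same space $\mathcal U$.*

*Proof.* Write $\mathcal P(\mathcal T)=\{\pi(Z):Z\in\mathcal Z,\ Z\succeq0\}$, where $\mathcal Z$ is an affine space and $\pi$ is linear. After passing to a face of the semidefinite cone, we may assume that $\mathcal Z$ contains a positive definite matrix.

Let $z$ belong to the cone over $\mathcal T$. The minimum of $\pi(Z)(z)$ over feasible $Z$ is zero. By strong duality, there exists $Y\succeq0$ such that
$$\pi(Z)(z)=Y\bullet Z\qquad\text{for all }Z\in\mathcal Z.$$
For any $z\in\mathbb R^{n+1}$, let $Y(z)$ be the matrix of least norm with these properties, or zero if there is none. The entries of $Y(z)^{1/2}$ are semialgebraic. Let $\mathcal U$ be their span. The first assertion follows from $\pi(Z)(z)=\|Z^{1/2}Y(z)^{1/2}\|^2$.

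Suppose now that $f$ is positive on $\mathcal T\cap\mathcal L$. Let $h$ be a positive semidefinite form whose zero set is $\mathcal L$. By compactness, $f+\mu h$ is positive on $\mathcal T$ for large $\mu$, and it agrees with $f$ on $\mathcal L$. □

Let $\mathcal T$ be finitely certified, and let $\mathcal M\subseteq\mathcal T$ be a patch. We call $\xi\in\mathcal M$ *regular* if all functions $u(1,\cdot)$, $u\in\mathcal U$, are analytic on $\mathcal M$ near $\xi$. Since these functions are semialgebraic, the regular points form a dense open subset of $\mathcal M$.

**Proposition 2.2.** *Let $\xi\in\mathcal M$ be regular, and let $\mathcal L$ be an affine subspace through $\xi$. Let $\psi$ be an analytic map from a neighborhood of $0\in\mathbb R^m$ to $\mathcal M\cap\mathcal L$ with $\psi(0)=\xi$. Suppose that, for small $t>0$, the quadratic functions $f_t$ are positive on $\mathcal T\cap\mathcal L$. If $f_t(\psi(tv))$ converges to a polynomial $p(v)$ as $t\downarrow0$, uniformly for $\|v\|\le1$, then $p$ is a sum of squares of polynomials.*

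*Proof.* Consider the space of germs $u(1,\psi(\cdot))$, $u\in\mathcal U$. Choose a basis $u_1,\dots,u_k$ adapted to the filtration by order of vanishing at zero, and let $d_i$ be the order of $u_i$. The lowest-order Taylor terms of the $u_i$ are then linearly independent. Hence the vector
$$w^t(v):=\bigl(t^{-d_i}u_i(tv)\bigr)_{i=1}^k$$
converges uniformly on the unit ball to a vector $w^0(v)$ of linearly independent polynomials.

By Lemma 2.1, $f_t(\psi(tv))=w^t(v)^TG^tw^t(v)$ for some $G^t\succeq0$. The integrals of $w^t(w^t)^T$ over the unit ball converge to a positive definite matrix. Integrating the identity therefore shows that the $G^t$ are bounded. Any limit point $G\succeq0$ satisfies $p=(w^0)^TGw^0$. □

### 2.2. Three positive polynomials

We use two elementary facts about polynomials of degree at most four. The sums of squares form a closed cone. The positive polynomials with a positive definite quartic part form an open set, and each of them is bounded below by $\gamma(1+\|v\|^4)$ for some $\gamma>0$.

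The first example is derived from the quartic of Choi and Lam [8].

**Lemma 2.3.** *There exist a cubic form $G$ and a quadratic function $r$ on $\mathbb R^4$ such that, for every quadratic form $S$ sufficiently close to $\|v\|^2$, the polynomial $S^2+G+r$ is positive and is not a sum of squares.*

*Proof.* Let
$$p_0:=(a^2+c^2)(b^2+c^2)+1-4abc.$$
The arithmetic-geometric mean inequality for $a^2b^2$, $b^2c^2$, $c^2a^2$, and $1$ shows that $p_0\ge0$.

Suppose that $p_0=\sum_i h_i^2$. The $h_i$ have degree at most two. Since $a^4,b^4,a^2,b^2$ do not occur in $p_0$, each $h_i$ is a combination of $ab,bc,ca,c^2,c,1$. For each of these monomials $\omega$, let $h_\omega$ be the vector of its coefficients in the $h_i$. Comparing coefficients gives
$$\|h_{ab}\|=\|h_{c^2}\|=\|h_1\|=1,\qquad h_{ab}^Th_c=-2,\qquad \|h_c\|^2=-2h_{c^2}^Th_1.$$
These relations imply $4\le\|h_c\|^2\le2$, which is impossible.

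Put $A:=(a^2+b^2)/2+c^2$ and $B:=(a^2-b^2)/2$. With a fourth variable $u$, consider
$$(A+\epsilon u^2)^2-(2uB+4abc)+(u^2+1+\epsilon).$$
For $\epsilon=0$, this equals $p_0+(u-B)^2$. The substitution $u=B$ shows that it is not a sum of squares. The same therefore holds for small $\epsilon>0$, and then the polynomial is positive. Fix such an $\epsilon$ and change variables so that $A+\epsilon u^2=\|v\|^2$. Both properties persist under small changes of this form. □

The next example uses a degeneration of curves of genus one that appears in Scheiderer's work [19].

**Lemma 2.4.** *Let $\mathcal Q$ be a two-dimensional space of quadratic forms on $\mathbb R^3$ that contains a positive definite form. There exist $q_1,q_2\in\mathcal Q$ and a quadratic function $R$ on $\mathbb R^3\times\mathbb R^2$ with positive definite Hessian such that $R(v,q_1(v),q_2(v))$ is positive and is not a sum of squares.*

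*Proof.* Write $v=(a,b,c)$. For $0<\eta\le1/2$, let
$$R_0(v,\zeta):=a+\mu\left[(\zeta_1-c)^2+(\zeta_2-3c-2a+\eta)^2\right],\qquad p:=R_0(v,a^2,b^2+c^2).$$
After this substitution, the bracket has a positive definite quartic part. It vanishes exactly on the curve
$$c=a^2,\qquad b^2=w(a)-\eta,\qquad\text{where } w(a):=a(2-a)(a+1)^2.\tag{1}$$
We have $a>0$ on this curve. Hence $p$ is positive if $\mu$ is large enough, depending on $\eta$.

Suppose that $p=\sum_i h_i^2$. On the curve (1), we can write $h_i=\alpha_i(a)+b\beta_i(a)$ for polynomials $\alpha_i,\beta_i$ with $\deg\beta_i\le2$. Let $\sigma:=\sum_i\beta_i^2$. Averaging over the two signs of $b$ gives
$$a=\sum_i\alpha_i(a)^2+(w(a)-\eta)\sigma(a)\tag{2}$$
for $a\in[1/2,3/2]$, and hence for all $a$. On this interval $w-\eta\ge1$, so $0\le\sigma\le3/2$ there. Since $\deg\sigma\le4$, we have $\sigma(-1)\le\kappa$ for an absolute constant $\kappa$. At $a=-1$, identity (2) now gives $-1\ge-\eta\kappa$. Thus $p$ is not a sum of squares if $\eta<1/\kappa$. Fix such an $\eta$ and a corresponding $\mu$.

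Diagonalize $\mathcal Q$ simultaneously. The coefficient vectors of its members form a plane that contains a positive vector. A normal vector to this plane therefore has entries of both signs. By permuting and rescaling the variables, we can make it $(\epsilon,1,-1)$ with $|\epsilon|$ arbitrarily small. Then
$$q_1:=a^2+\epsilon c^2,\qquad q_2:=b^2+c^2$$
belong to $\mathcal Q$, and $R_0(v,q_1,q_2)$ is still positive and not a sum of squares. To obtain $R$, add to $R_0$ a large multiple of $q_1(v)+q_2(v)-\zeta_1-\zeta_2$. □

**Lemma 2.5.** *There exists a quadratic function $R$ on $\mathbb R^4\times\mathbb R^4$ with positive definite Hessian such that $R\bigl(a_1,a_2,b_1,b_2,(a_ib_j)_{i,j}\bigr)$ is positive and is not a sum of squares.*

*Proof.* Substituting $\zeta_{ij}=a_ib_j$ into the convex function
$$1-2(\zeta_{11}+\zeta_{22})+(\zeta_{11}-\zeta_{22})^2+2(\zeta_{12}^2+a_2^2+b_1^2)$$
gives a dehomogenization of Choi's biquadratic form. This form is nonnegative and is not a sum of squares of bilinear forms [7]. In any representation of its dehomogenization as $\sum_ih_i^2$, each $h_i$ would have degree at most one in $a$ and in $b$. Hence no such representation exists. Now add $\epsilon(1+\|a\|^2+\|b\|^2+\|\zeta\|^2)$ for small $\epsilon>0$. □

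## 3. Cubic Taylor terms

Both lemmas of this section use the following fact: a complex algebraic cone that meets a $k$-dimensional subspace only at the origin has codimension at least $k$. Applying it to a diagonal subspace is a device of Birch [2]. The first lemma is a real instance, with an explicit bound, of the principle that forms of large rank are universal (see, e.g., [17]).

**Lemma 3.1.** *Let $F$ be a nonsingular real cubic form and $Q$ a positive definite quadratic form on $\mathbb R^{30}$. Let $G$ be any real cubic form on $\mathbb R^4$. For all real $\lambda$ near zero, there exist injective linear maps $E_\lambda:\mathbb R^4\to\mathbb R^{30}$ such that*
$$F(E_\lambda v)=\lambda G(v),\qquad\text{and}\qquad Q(E_\lambda v)\to\|v\|^2\ \text{ as }\lambda\to0.$$

*Proof.* We also write $F$ for the associated symmetric trilinear form. Let $\Psi$ send a matrix $E=[x^1,\dots,x^4]\in\mathbb R^{30\times4}$ to the cubic $F(Ev)$. This is an odd map from $\mathbb R^{120}$ to $\mathbb R^{20}$.

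Call $E$ *degenerate* if there is a nonzero real symmetric $4\times4$ matrix $\Sigma$ such that
$$\sum_{i,j}\Sigma_{ij}F(x^i,x^j,\cdot)=0.\tag{3}$$
If $E$ is not degenerate, then $w\mapsto F(w,Ev,Ev)$ maps $\mathbb R^{30}$ onto the quadratic forms in $v$. The derivative of $\Psi$ at $E$ is
$$[w^1,\dots,w^4]\mapsto3\sum_iv_iF(w^i,Ev,Ev),$$
so it is surjective. Moreover, $E$ is injective, since a nonzero vector $\alpha$ in its kernel would give (3) with $\Sigma=\alpha\alpha^T$.

Fix $\Sigma\ne0$ and choose $\alpha$ with $\alpha^T\Sigma\alpha\ne0$. On the 30-dimensional complex subspace given by $x^i=\alpha_ix$, equation (3) reads $F(x,x,\cdot)=0$, which forces $x=0$. The solutions of (3) therefore have dimension at most 90. Since $\Sigma$ ranges over a projective space of dimension 9, the degenerate matrices form a semialgebraic cone of dimension at most 99.

Consequently, some 21-dimensional subspace of $\mathbb R^{120}$ contains no nonzero degenerate matrix. By the Borsuk–Ulam theorem, $\Psi$ has a zero $E_0$ on the unit sphere of this subspace. A change of basis in $\mathbb R^4$ preserves both nondegeneracy and the equation $\Psi(E_0)=0$. We may thus assume that $Q(E_0v)=\|v\|^2$. The implicit function theorem gives $E_\lambda\to E_0$ with $\Psi(E_\lambda)=\lambda G$. □

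The next lemma is the reason why our dimension bounds do not depend on the degree.

**Lemma 3.2.** *Let $g$ be a polynomial of degree $\delta\ge3$ in $n\ge2$ variables such that $\hat g$ is nonsingular. At a general complex zero $\xi$ of $g$, the restriction of $g_2$ to the tangent space is nondegenerate, and the restriction of $g_3$ has Birch rank at least $n-4$.*

*Proof.* The gradient of $\hat g$ defines a finite morphism of $\mathbb{CP}^n$. Its restriction to the hypersurface is the Gauss map, which is therefore an immersion at a general point. This is the first assertion.

Let $\Theta(z)$ be the third derivative of $\hat g$ at $z$. Consider the cone
$$\{(z,v)\in\mathbb C^{2n+2}:\ \hat g(z)=0,\ \ \Theta(z)[v,v,\cdot]=0\}.\tag{4}$$
Euler's identity gives $\Theta(z)[z,z,\cdot]=(\delta-1)(\delta-2)\nabla\hat g(z)$. Hence (4) meets the subspace $z=v$ only at the origin, and its dimension is at most $n+1$. The cone $\{\hat g=0\}$ is irreducible of dimension $n$. Thus the fiber of (4) over a general $z=(1,\xi)$ has dimension at most one.

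The tangent space is $\mathcal H=\{v:v_0=0,\ \nabla\hat g(z)^Tv=0\}$, which has dimension $n-1$. Let $\mathcal K\subseteq\mathcal H$ be the cone of critical points of $g_3|_{\mathcal H}$. For $v\in\mathcal K$, the covector $\Theta(z)[v,v,\cdot]$ lies in the two-dimensional annihilator of $\mathcal H$. Two homogeneous equations therefore cut $\mathcal K$ down to a subset of the fiber. It follows that $\dim\mathcal K\le3$. □

## 4. Sets bounded by a hypersurface

We first establish a local obstruction, in which the defining function need not be a polynomial.

**Proposition 4.1.** *Let $\mathcal T$ be finitely certified. Let $g$ be analytic, with nonvanishing gradient, on an open ball $\Omega\subset\mathbb R^n$, and let $\mathcal M:=\{x\in\Omega:g(x)=0\}$ be a patch. Assume that one of the following holds:*

(a) *$\mathcal T\cap\Omega=\{x\in\Omega:g(x)\ge0\}$, and the projective tangent hyperplane at each point of $\mathcal M$ meets $\mathcal T$ only at that point.*

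(b) *$\mathcal T\cap\Omega=\mathcal M$.*

*Then there is no regular point $\xi\in\mathcal M$ at which $g_2$ is definite on a 30-dimensional subspace of $\mathcal H_\xi$ and $g_3|_{\mathcal H_\xi}$ has Birch rank at least 30.*

*Proof.* Suppose that $\xi$ is such a point. Definiteness is an open condition, so we may choose the subspace so that $g_3$ is nonsingular on it. In case (a), $g_2$ is negative definite on this subspace, because $g\le0$ on the tangent hyperplane near $\xi$. In case (b), we arrange the same by changing the sign of $g$ if necessary.

Take $G$ and $r$ from Lemma 2.3, and apply Lemma 3.1 with $F=g_3$ and $Q=-g_2$. Fix a small $\lambda$, negative in case (a) and positive in case (b). With $S(v):=-g_2(E_\lambda v)$, the polynomial
$$p:=S^2+G+r$$
is not a sum of squares, and $p(v)\ge\gamma(1+\|v\|^4)$ for some $\gamma>0$.

Choose $\nu$ with $g_1(\nu)=1$, and let
$$\mathcal L:=\{\xi+E_\lambda y+s\nu:\ y\in\mathbb R^4,\ s\in\mathbb R\}.$$
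On $\mathcal L$, the quadratic Taylor polynomial of $g$ has the form
$$\Phi(y,s)=s-S(y)+s\,\ell(y,s),$$
where $\ell$ is linear. Near $\xi$, the set $\mathcal M\cap\mathcal L$ is an analytic graph $s=\varphi(y)$, and
$$\varphi(y)=S(y)+O(\|y\|^3),\qquad \Phi(y,\varphi(y))=-\lambda G(y)+O(\|y\|^4).\tag{5}$$
Define the quadratic functions
$$f_t(y,s):=\frac{s^2}{t^4}-\frac{\Phi(y,s)}{\lambda t^3}+r(y/t).$$
By (5), there is a constant $\kappa$ such that, for small $y$ and $v=y/t$,
$$|f_t(y,\varphi(y))-p(v)|\le\kappa(\|y\|+t)\|v\|^4.\tag{6}$$
This gives the convergence required in Proposition 2.2. It remains to prove that $f_t$ is positive on $\mathcal T\cap\mathcal L$ for small $t$.

Fix a small $\rho<\gamma/(2\kappa)$ such that the neighborhood $\mathcal N:=\{\|y\|<\rho,\ |s|<\rho\}$ lies in $\Omega$. We also require that (6) hold, that $0\le\varphi<\rho$, and that $\partial_sg$ and $\partial_s\Phi$ be positive throughout $\mathcal N$. By (6), $f_t$ is positive on $\mathcal M\cap\mathcal N$ for small $t$.

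In case (a), $\mathcal T\cap\mathcal N$ is given by $s\ge\varphi(y)$. Since $\lambda<0$, the function $f_t$ increases with $s$ on this set, so it is positive there. The set $(\mathcal T\cap\mathcal L)\setminus\mathcal N$ is compact in projective space and misses the tangent hyperplane. Hence the form $s^2$ is positive on it. Since $t^4f_t\to s^2$ coefficientwise, the same is true of $f_t$ for small $t$.

In case (b), we have $\lambda>0$ and
$$t^4f_t=s^2+\frac t\lambda\bigl(S(y)-s-s\,\ell(y,s)\bigr)+t^4r(y/t).$$
The mixed terms and the last term satisfy
$$\frac t\lambda|s+s\,\ell(y,s)|\le\Bigl(\frac14+O(t)\Bigr)s^2+O(t^2)(1+\|y\|^2),\qquad |t^4r(y/t)|\le O(t^2)(1+\|y\|^2),$$
uniformly in $(y,s)$. For small $t$, it follows that
$$t^4f_t\ge\frac{s^2}2+\frac{t}{2\lambda}S(y)-O(t^2).$$
Thus $f_t$ is positive outside $\mathcal N$, including at infinity. Inside $\mathcal N$, the set $\mathcal T$ coincides with $\mathcal M$.

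In either case, Proposition 2.2 implies that $p$ is a sum of squares, which is a contradiction. □

We can now prove the converse of the S-lemma for solid bodies.

**Theorem 4.2.** *Let $n\ge34$, and let $g$ be a real polynomial such that $\hat g$ is nonsingular and $\mathcal T:=\{x\in\mathbb R^n:g(x)\ge0\}$ is nonempty and compact. Then $\mathcal T$ admits an exact semidefinite formulation if and only if it is an ellipsoid.*

*Proof.* Sufficiency is the S-lemma. If $\deg g\le2$, the hypotheses force $\mathcal T$ to be an ellipsoid. Suppose therefore that $\deg g\ge3$ and that $\mathcal T$ admits an exact formulation.

By Euler's identity, $\nabla g$ does not vanish on $\partial\mathcal T$. Let $\xi^0\in\mathcal T$ be farthest from the origin. Comparison with the enclosing sphere shows that $g_2$ is negative definite on the tangent space at $\xi^0$, and that the tangent hyperplane meets $\mathcal T$ only at $\xi^0$. Both properties persist at nearby boundary points. For the second one, use strict convexity near $\xi^0$ and compactness away from it. Hence condition (a) of Proposition 4.1 holds on a small ball.

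The corresponding patch is Zariski dense in the irreducible hypersurface $\{\hat g=0\}$. It therefore contains a regular point that is general in the sense of Lemma 3.2. At this point, the Birch rank of $g_3|_{\mathcal H_\xi}$ is at least $n-4\ge30$. This contradicts Proposition 4.1. □

For convex sets, a single piece of the boundary suffices, and singularities are allowed.

**Theorem 4.3.** *Let $\mathcal T\subset\mathbb R^n$ be a closed convex set that admits an exact semidefinite formulation. Suppose that $\mathcal T$ coincides with $\{g\ge0\}$ near a point at which $g=0$ and $\nabla g\ne0$, where $g$ is a polynomial of degree at least three. Then $\hat g$ has Birch rank at most 34.*

*Proof.* Suppose that the Birch rank is at least 35. Choose a general real affine subspace of dimension 34 that meets this piece of the boundary transversally. The restriction of $\hat g$ to it is nonsingular. By Lemma 2.1, the corresponding section of the projective closure of $\mathcal T$ is finitely certified. We work in this section.

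By Lemma 3.2 and convexity, there is a boundary patch on whose tangent spaces $g_2$ is negative definite and $g_3$ has Birch rank at least 30. Each point $\xi$ of this patch is isolated in the intersection of $\mathcal T$ with the tangent hyperplane at $\xi$. This intersection is the projectivization of a convex cone, so it consists of $\xi$ alone. Condition (a) therefore holds, and Proposition 4.1 gives a contradiction. □

**Corollary 4.4.** *Let $n\ge32$ and $1<p<\infty$. The unit ball of the $\ell_p$ norm on $\mathbb R^n$ admits an exact semidefinite formulation if and only if $p=2$.*

*Proof.* Suppose that $p\ne2$ and that a formulation exists. The ball equals $\{x:f(x)\ge0\text{ for all }f\in\mathcal P(\mathcal T)\}$, so it is semialgebraic. In the positive orthant, take $g=1-\sum_ix_i^p$. Condition (a) holds, and $g_2$ is negative definite.

The form $g_3$ is diagonal with nonzero coefficients, and hence nonsingular. As in the proof of Lemma 3.2, the critical cone of its restriction to a hyperplane has dimension at most one. This restriction thus has Birch rank at least $n-2\ge30$, contrary to Proposition 4.1. □

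## 5. Scrolls over curves

A smooth projective variety $\mathcal X$ of dimension $d$ is a *scroll over a curve* if it is a $\mathbb{CP}^{d-1}$-bundle over a smooth projective curve and its fibers are embedded as linear subspaces. In this section, we show that real scrolls admit exact semidefinite formulations.

The scalar case of the next theorem is due to Scheiderer [20]. From that paper we also take the idea of working over a real closed extension of $\mathbb R$ and its ring of bounded elements. We call a symmetric matrix over a ring a *sum of squares* if it is a sum of matrices $uu^T$, where the vectors $u$ have entries in that ring.

**Theorem 5.1.** *Let $\mathcal C$ be a smooth, geometrically irreducible affine real curve such that $\mathcal C(\mathbb R)$ is nonempty and compact, and let $\mathcal A:=\mathbb R[\mathcal C]$. For every finite-dimensional space $\mathcal V$ of symmetric $k\times k$ matrices over $\mathcal A$, there is a finite-dimensional space $\mathcal U\subset\mathcal A$ with the following property: every $M\in\mathcal V$ that is positive semidefinite on $\mathcal C(\mathbb R)$ is a sum of matrices $uu^T$ with $u\in\mathcal U^k$.*

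*Proof.* Exhaust $\mathcal A$ by finite-dimensional spaces $\mathcal U_1\subset\mathcal U_2\subset\cdots$. Suppose that $M^j\in\mathcal V$ is a counterexample for $\mathcal U_j$, for every $j$. Let $\mathbb K$ be an ultrapower of $\mathbb R$ with respect to a nonprincipal ultrafilter on the positive integers. This is a real closed field, and the sequence defines a matrix $M\in\mathcal V\otimes\mathbb K$ that is positive semidefinite on $\mathcal C(\mathbb K)$.

It suffices to prove that $M$ is a sum of squares over the Dedekind domain $\mathcal A_{\mathbb K}:=\mathcal A\otimes\mathbb K$. Indeed, such a representation involves only one space $\mathcal U_i$. It would give representations of infinitely many $M^j$ over $\mathcal U_i$, which is a contradiction.

*Step 1: A self-dual lattice.* Let $\mathbb F$ be the fraction field of $\mathcal A_{\mathbb K}$. By diagonalization and Artin's theorem, $M=U^TU$ for some $U\in\mathbb F^{N\times k}$. A *lattice* is a finitely generated $\mathcal A_{\mathbb K}$-submodule that spans $\mathbb F^N$. It is *integral* if $x^Ty\in\mathcal A_{\mathbb K}$ for all its elements $x,y$.

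The columns of $U$, together with suitable multiples of the unit vectors, generate an integral lattice. Every integral lattice containing this one lies in its dual. Hence there is a maximal such lattice $\Lambda$. We claim that $\Lambda$ equals its dual.

Localize at a maximal ideal with uniformizer $\pi$. The localized lattice has an orthogonal basis, and by maximality $b^Tb$ has valuation zero or one for each basis vector $b$. If the residue field is $\mathbb K$, then nonzero sums of squares have even valuation, so valuation one does not occur.

Otherwise, the residue field is algebraically closed. The Gram determinant is a square, so the number of basis vectors of valuation one is even. If $b$ and $b'$ were two of them, we could choose $\alpha$ in the local ring such that $\pi^2$ divides $(b+\alpha b')^T(b+\alpha b')$. Adjoining $(b+\alpha b')/\pi$ would then contradict maximality. This proves the claim.

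*Step 2: Bounded generators.* Let $\mathcal B\subset\mathbb K$ be the valuation ring of elements that are bounded in absolute value by a real number. Its residue field is $\mathbb R$. Put $\mathcal A_{\mathcal B}:=\mathcal A\otimes\mathcal B$. Assign to each element of $\mathcal A_{\mathbb K}$ the least valuation of its coefficients in a real basis of $\mathcal A$. Since $\mathcal A$ is a domain, this defines a valuation on $\mathbb F$. Its ring $\mathcal O$ satisfies $\mathcal O\cap\mathcal A_{\mathbb K}=\mathcal A_{\mathcal B}$.

We need two properties of $\mathcal A_{\mathcal B}$. First, it is coherent, because finitely presented algebras over valuation domains are coherent [13, section 7.3]. Second, every $\mathcal A_{\mathcal B}$-module $\mathcal N$ has flat dimension at most two. To see this, let $\mathcal J\subset\mathcal A\otimes\mathcal A$ be the ideal of the diagonal, and consider the exact sequence
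$$0\to\mathcal J\otimes_{\mathcal A}\mathcal N\to\mathcal A\otimes_{\mathbb R}\mathcal N\to\mathcal N\to0.$$
The middle term is $\mathcal A_{\mathcal B}\otimes_{\mathcal B}\mathcal N$. It has flat dimension at most one, since every $\mathcal B$-module does. The diagonal is a divisor on a smooth surface, so $\mathcal J$ is a projective $\mathcal A\otimes\mathcal A$-module. The left term is therefore a direct summand of a finite sum of copies of the middle term, and the bound follows.

Now let $\Lambda_1:=\Lambda\cap\mathcal O^N$. Inner products of its elements lie in $\mathcal A_{\mathcal B}$. Choose finitely many generators of $\Lambda$ and scale them by elements of $\mathbb K$ so that they lie in $\Lambda_1$. Add vectors $se^1,\dots,se^N\in\Lambda$, where $s$ is a unit of $\mathcal O$. Let $\Lambda_0\subseteq\Lambda_1$ be the $\mathcal A_{\mathcal B}$-span of all these vectors. Self-duality of $\Lambda$ gives
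$$\Lambda_1=\{x\in\mathbb F^N:x^T\Lambda_0\subseteq\mathcal A_{\mathcal B}\}=\{x\in\mathbb F^N:x^T\Lambda_1\subseteq\mathcal A_{\mathcal B}\}.\tag{7}$$
By coherence, $\Lambda_0$ is finitely presented. Its dual $\Lambda_1$ is thus the kernel of a map between finite free modules. By the two properties above, $\Lambda_1$ is finitely presented and flat, and hence projective. The dual basis lemma and (7) now provide matrices $X$ and $Y$, with columns in $\Lambda_1$, such that $XY^T=I$.

*Step 3: Reduction to strict positivity.* The matrices $G:=Y^TY$, $H:=X^TX$, and $P:=Y^TX$ have entries in $\mathcal A_{\mathcal B}$. They satisfy $XP=X$ and $P^T=HG$. Let
$$W:=G+(I-P)(I-P)^T.$$
Then $XWX^T=I$, and so
$$M=(X^TU)^TW(X^TU).$$
Since $X^TU$ has entries in $\mathcal A_{\mathbb K}$, it remains to write $W$ as a sum of squares.

Write $W=W^0+\sum_j\epsilon_jW^j$, where the $W^j$ are finitely many symmetric matrices over $\mathcal A$ and the $\epsilon_j>0$ are infinitesimal. The matrix $W^0$ is positive definite on $\mathcal C(\mathbb R)$. Indeed, evaluate at a real point and reduce modulo infinitesimals. Then $G\succeq0$, so $v^TW^0v=0$ implies $Gv=0$ and $v=P^Tv=HGv=0$.

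By compactness, there is a real $\tau>0$ such that every $W^0+\tau W^j$ is also positive definite on $\mathcal C(\mathbb R)$. A polynomial matrix that is positive definite on a compact real algebraic set is a sum of squares over its coordinate ring [23, 22]. The identity
$$W=\Bigl(1-\sum_j\epsilon_j/\tau\Bigr)W^0+\sum_j(\epsilon_j/\tau)(W^0+\tau W^j)$$
completes the proof, since its coefficients are squares in $\mathbb K$. □

**Corollary 5.2.** *Let $\mathcal X$ be a smooth irreducible real projective variety of dimension $d\ge3$ with a real point. If $\mathcal X$ is a scroll over a curve, then $\mathcal X(\mathbb R)$ admits an exact semidefinite formulation.*

*Proof.* Every morphism from $\mathbb{CP}^{d-1}$ to a curve is constant. Complex conjugation therefore permutes the fibers and defines a real structure on the base. Remove a pair of nonreal conjugate points from the base to obtain a curve $\mathcal C$ as in Theorem 5.1.

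The fibers form a real subbundle of the trivial bundle over $\mathcal C$. Since $\mathcal C$ is affine, this subbundle is generated by the columns of a matrix $E$ over $\mathbb R[\mathcal C]$. A form $z^TFz$ is nonnegative on $\mathcal X(\mathbb R)$ if and only if $E^TFE\succeq0$ on $\mathcal C(\mathbb R)$. By Theorem 5.1, this holds if and only if $E^TFE$ has a positive semidefinite Gram matrix with respect to a fixed finite basis. □

## 6. Extension to higher codimension

### 6.1. Second fundamental forms

Write a patch $\mathcal M$ locally as a graph $s=\varphi(y)$. Its *second fundamental form* $\mathcal Q_\xi$ is the space of quadratic forms on $\mathcal H_\xi$ spanned by the Hessians of the components of $\varphi$. This space does not depend on the affine coordinates.

**Proposition 6.1.** *Let $\mathcal T$ be finitely certified, and suppose that it coincides with a patch $\mathcal M$ near a regular point $\xi$. Then neither of the following holds:*

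(i) *$\dim\mathcal Q_\xi\ge2$, and some member of $\mathcal Q_\xi$ is definite on a three-dimensional subspace.*

(ii) *On some four-dimensional subspace with coordinates $a_1,a_2,b_1,b_2$, the restrictions of the members of $\mathcal Q_\xi$ include all four forms $a_ib_j$.*

*Proof.* Two linearly independent quadratic forms remain independent on a general three-dimensional subspace. We can therefore apply Lemma 2.4 in case (i) and Lemma 2.5 in case (ii). We obtain a subspace $\mathcal W\subseteq\mathcal H_\xi$, a vector $q$ of restrictions of members of $\mathcal Q_\xi$, and a quadratic function $R$ with positive definite Hessian. The polynomial $p(v):=R(v,q(v))$ is positive on $\mathcal W$ and is not a sum of squares.

Use coordinates $(y,s)$, centered at $\xi$, on $\mathcal L:=\xi+(\mathcal W\oplus\mathcal H_\xi^\perp)$. Near $\xi$, the set $\mathcal T\cap\mathcal L$ is a graph $s=\varphi(y)=O(\|y\|^2)$. There is a linear map $D$ such that $D\varphi(y)=q(y)+O(\|y\|^3)$. Let
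$$f_t(y,s):=R(y/t,\,Ds/t^2)+\|s\|^2/t^2.$$
This function has a positive definite Hessian. Since $R$ is coercive, $f_t$ is positive outside the set where $\|y\|\le\kappa t$ and $\|s\|\le\kappa t$, for a constant $\kappa$. For small $t$, the points of $\mathcal T\cap\mathcal L$ in this set lie on the graph. Furthermore, $f_t(tv,\varphi(tv))\to p(v)$ uniformly on bounded sets. Hence $f_t$ is positive on $\mathcal T\cap\mathcal L$ for small $t$, which contradicts Proposition 2.2. □

We also need a classical lemma that goes back to C. Segre (cf. [15]).

**Lemma 6.2.** *Suppose that, at every point of a patch of dimension $d$, the space $\mathcal Q_\xi$ is spanned by one form of rank at least two. Then the patch lies locally in an affine subspace of dimension $d+1$.*

*Proof.* After relabeling, we locally have $\nabla^2\varphi_j=\lambda_jH$, where $H:=\nabla^2\varphi_1$ and the $\lambda_j$ are analytic. Symmetry of third derivatives gives $(\partial_k\lambda_j)H_{il}=(\partial_i\lambda_j)H_{kl}$. If $\nabla\lambda_j\ne0$, then all columns of $H$ are parallel to it, contrary to the rank assumption. Thus $\lambda_j$ is constant, and $\varphi_j-\lambda_j\varphi_1$ is affine. □

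### 6.2. The classification

Let $\mathcal X\subset\mathbb{CP}^n$ be a smooth, irreducible, nonlinear variety of dimension $d$. Its *dual defect* is $k:=n-1-\dim\mathcal X^*$, where $\mathcal X^*$ is the dual variety. We use two known results.

1. At a general point, the largest rank of a member of the second fundamental form is $d-k$ [12, Chapter 1, section 5], [15].
2. If $k\ge d/2$, then $\mathcal X$ is a projective bundle, with linearly embedded fibers, over a smooth variety of dimension $(d-k)/2$ (Ein [10]).

**Theorem 6.3.** *Let $\mathcal X$ be a smooth irreducible real projective variety of dimension $d\ge59$ with a real point. Then $\mathcal X(\mathbb R)$ admits an exact semidefinite formulation if and only if $\mathcal X$ is a linear space, a quadric in its linear span, or a scroll over a curve. If $\mathcal X$ has codimension at least two in its linear span, the same equivalence holds for $d\ge11$.*

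*Proof.* For linear spaces and quadrics, nonnegative quadratic forms are sums of squares of linear forms on the variety [3]. Scrolls are covered by Corollary 5.2.

Conversely, assume that $\mathcal X$ is nonlinear and that a formulation exists. The real points are Zariski dense, and we may assume that $\mathcal X$ spans the ambient space. Choose a small open patch $\mathcal M$ of $\mathcal X(\mathbb R)$ that consists of regular points. We may assume that $\dim\mathcal Q_\xi$ is constant on $\mathcal M$ and that the largest rank $\rho$ in $\mathcal Q_\xi$ equals $d-k$.

*Case 1: $\rho\ge5$.* A real form of rank at least five is definite on some three-dimensional subspace. Proposition 6.1 therefore gives $\dim\mathcal Q_\xi=1$. By Lemma 6.2, $\mathcal X$ is a hypersurface. In particular, this case cannot occur in codimension two or more, so $d\ge59$ and $n=d+1$.

Suppose that the degree is at least three. By Lemma 3.2, at a general point of $\mathcal M$ the form $g_2|_{\mathcal H_\xi}$ is nondegenerate. Since $d\ge59$, it is definite on a subspace of dimension 30. The Birch rank of $g_3|_{\mathcal H_\xi}$ is at least $n-4>30$. This contradicts case (b) of Proposition 4.1. Hence $\mathcal X$ is a quadric.

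*Case 2: $\rho\le4$.* We have $k\ge d-4\ge d/2$. By Ein's theorem, $\mathcal X$ is a bundle of linear spaces over a curve or a surface. We must exclude the surface.

Fix $\xi\in\mathcal M$. The fiber through $\xi$ is real. Indeed, its conjugate is a linear space of dimension $d-2>2$ through $\xi$, and so must map to a single point of the base. Let $\mathcal F\subset\mathbb C^{n+1}$ be the vector space corresponding to this fiber. Differentiating the family of fibers along the base gives a bilinear map
$$\beta:\mathbb C^2\times\mathcal F\to\mathbb C^{n+1}/\mathcal F.$$
At $x\in\mathcal F\setminus\{0\}$, the tangent space of the cone over $\mathcal X$, taken modulo $\mathcal F$, is $\beta(\mathbb C^2,x)$. By smoothness it has dimension two. Hence
$$\beta(w,x)\ne0\qquad\text{whenever }w\ne0\text{ and }x\ne0.\tag{8}$$

Let $\mathrm{II}$ be the vector-valued second fundamental form at $\xi$, so that $\mathcal Q_\xi$ consists of its compositions with linear functionals. Its values lie in the quotient of $\mathbb C^{n+1}/\mathcal F$ by the plane $\beta(\mathbb C^2,(1,\xi))$. It vanishes on pairs of vectors tangent to the fiber. If $x$ is tangent to the fiber, then $\mathrm{II}(w,x)$ is the class of $\beta(\bar w,x)$, where $\bar w$ is the image of $w$ in the tangent plane of the base.

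Choose real tangent vectors $w^1,w^2$ that span a complement to the fiber directions. For a subspace $\mathcal V\subseteq\mathbb C^{n+1}/\mathcal F$, consider the vectors $x$ for which $\beta(\bar w^1,x)$ and $\beta(\bar w^2,x)$ are dependent modulo $\mathcal V$. By (8), they form a one-parameter union of subspaces of dimension at most $\dim\mathcal V$. The fiber directions have dimension $d-2\ge9$. Thus a general real fiber direction avoids this set whenever $\dim\mathcal V\le7$.

Apply this first to the preimage $\mathcal V$ of the span of the vectors $\mathrm{II}(w^i,w^j)$, which has dimension at most five. We obtain a fiber direction $x^1$. Apply it again to $\mathcal V+\beta(\mathbb C^2,x^1)$ to obtain $x^2$. The four vectors $\mathrm{II}(w^j,x^i)$ are then independent modulo the vectors $\mathrm{II}(w^i,w^j)$. It follows that condition (ii) of Proposition 6.1 holds on the span of $x^1,x^2,w^1,w^2$, which is a contradiction. □

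### 6.3. Covering ellipsoids and limitations

The covering ellipsoids of a compact set $\mathcal T$ with at least two points are the sets $\{f\ge0\}$, where $f\in\mathcal P(\mathcal T)$ has a negative definite Hessian. Let $\mathcal E(\mathcal T)$ denote the cone of these functions. For manifolds that lie on an ellipsoid, our obstruction applies to this smaller cone, starting from dimension three.

**Corollary 6.4.** *Let $\mathcal T$ be a compact connected patch of dimension $d\ge3$ contained in the boundary of an ellipsoid. Then $\mathcal E(\mathcal T)$ is a spectrahedral shadow if and only if $\mathcal T$ is the intersection of that boundary with an affine subspace.*

*Proof.* We may take the ellipsoid to be the unit ball. We have
$$\mathcal P(\mathcal T)=\mathcal E(\mathcal T)+\mathbb R\,(1-\|x\|^2).$$
Since the negative definite matrices form a spectrahedral shadow, $\mathcal E(\mathcal T)$ is a shadow exactly when $\mathcal P(\mathcal T)$ is. Sufficiency now follows from the result for quadrics.

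For necessity, observe that $\mathcal Q_\xi$ contains the definite form inherited from the sphere. By Proposition 6.1, Lemma 6.2, and analytic continuation, $\mathcal T$ lies in a sphere of dimension $d$. It is both open and closed in this sphere. □

*Remark 1.* Theorem 6.3 needs a lower bound on the dimension. For instance, the Veronese surface has minimal degree but is not on our list. Smoothness cannot be dropped either. For every $n\ge3$, the cubic hypersurface $x_2=x_1^3$ in $\mathbb R^n$ admits an exact formulation, as does every cone over the Veronese surface. Both assertions follow from [3], since the former is a projection of a cone over the twisted cubic.

*Remark 2.* The absence of a semidefinite formulation does not imply computational hardness. For example, feasibility for a fixed number of quadratic equations can be decided in polynomial time by algebraic methods [9].

## 7. Concluding remarks

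We have determined which smooth real projective varieties of dimension at least 59 admit exact semidefinite formulations of quadratic optimization. We have also shown that, in dimension at least 34, ellipsoids are the only compact regions with a nonsingular algebraic boundary that do so. In this range, the exact semidefinite subroutine of [25] therefore extends to no other body of this kind.

Three questions remain open. First, we do not claim that the constants 34 and 59 are optimal. They come from the dimension counts of section 3, whereas the obstruction itself occurs in a section of dimension five. Second, Theorem 4.3 restricts the singular hypersurfaces that can bound a convex set with an exact formulation, but it does not classify them. Third, the proof of Theorem 4.2 uses quadratic functions that need not be concave. For a full-dimensional body $\mathcal T$, it thus leaves open when the smaller cone $\mathcal E(\mathcal T)$ is a spectrahedral shadow.
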